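\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\trace}{trace}
\newcommand{\IM}{\mathcal{I}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{restated}{Theorem 1}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Test Set Selection Via Random Matrix Theory:\\ Gaussian Data Are the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dubbs used the Jacobi Ensemble to compute the \emph{integrity metric}, the mean squared distance between the test error and the noise variance, for a linear regression on $m$ Gaussian points in dimension $n$. This paper asks what becomes of his formula when the modeler may choose which points to hold out. It becomes a guarantee for all data. For every full-rank data matrix, and every training set size at which the formula is finite, a greedy algorithm that sees no labels finds a split whose metric is below the Gaussian value. There is no error term. After optimizing the size, the Gaussian value is also the asymptotic minimax value whenever $m-n\to\infty$. Dubbs's training set size is asymptotically the largest that any matrix calls for if $n^2/m$ tends to a limit of at most $8/3$, that is, if it uses at most two thirds of the data. For larger finite limits this fails, and the largest size is found explicitly. On Gaussian data of fixed dimension, choosing the points lowers the optimal size from order $m^{2/3}$ to order $(m/\log m)^{2/3}$. The main tools are an inequality for deleting one row and a lower tail bound for the Jacobi Ensemble, proved by Aomoto's method.
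\end{abstract}

\section{Introduction}

Splitting a data set takes two decisions: how many points to hold out, and which ones. Dubbs \cite{Dubbs} settled the first for least squares on $m$ independent Gaussian points in $\mathbb R^n$. His criterion, the integrity metric, asks that the test error be close to the noise variance. With $p$ training points, and noise variance one, its value is
\begin{equation}\label{eq:f}
f(p)=\frac{n(n+2)}{(p-n-1)(p-n-3)}+\frac{2(p-1)(p-3)}{(m-p)(p-n-1)(p-n-3)}
\end{equation}
for $n+4\le p<m$. For fixed $n$, a minimizer $p^*$ is asymptotic to $(n(n+2))^{1/3}m^{2/3}$. This split is blind to the covariates, and on other data a blind split can be arbitrarily worse than \eqref{eq:f}: it may put every occurrence of a rare feature in the test set. But the covariates are known before the split is made. This paper asks how small the metric can be made by using them, which data matrix is then the hardest, and how many training points a matrix can call for. All three answers are expressed through the Gaussian formula, although the questions assume nothing about the covariates.

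Earlier work on the size of a blind split includes \cite{Picard,Larsen,Afendras,Dubbs2}. Rules for choosing the points appear in \cite{Kennard,Snee,Joseph}, with the aim of making the sets spread out or representative. The closest mathematical results concern subset selection for matrices. Let $M$ be the inverse Gram matrix of the training rows, in coordinates where the full Gram matrix is the identity. Greedy deletion achieves
\begin{equation}\label{eq:dHM}
\trace M\le \frac{n(m-n+1)}{p-n+1},
\end{equation}
by de Hoog and Mattheij \cite{deHoog} and Avron and Boutsidis \cite{Avron}. This remains the best known bound \cite{KO26}. Xie and Xu \cite{Xie} bound the largest eigenvalue of $M$, and Lau, Wang and Zhou \cite{Lau} minimize its Schatten norms within a factor that tends to one as $p/n\to\infty$. The integrity metric involves $\trace M$ and $\trace(M^2)$ together. Using \eqref{eq:dHM} for both gives $3n^2$ in place of $n(n+2)$, and the other two bounds lose a constant factor when $p/n$ is bounded. For Gaussian covariates, Wang, Yang and Stufken \cite{Wang} showed that selecting extreme points gains a logarithmic factor in variance. Finally, Mourtada \cite{Mourtada} showed that Gaussian covariates are nearly the \emph{easiest} for least squares on a random sample. Here they turn out to be the \emph{hardest} benchmark once the sample is chosen.

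Random Matrix Theory enters twice. The Gaussian moments supply the potential that the greedy algorithm minimizes. The Jacobi Ensemble is also so concentrated that, in high dimension, none of the exponentially many splits of a Gaussian matrix is much better than a blind one, which shows that the algorithm's guarantee is sharp. The main result is the following.

\begin{theorem}\label{thm:main}
Every full-rank $m\times n$ data matrix has, for each $n+4\le p<m$, a training set of $p$ points whose integrity metric is less than the Gaussian value $f(p)$. Such a set can be found in polynomial time without the labels.
\end{theorem}

Subsection~\ref{sec:primary} contains the formal version, followed by its sharpness (Theorem~\ref{thm:sharp}), the largest optimal training set (Theorem~\ref{thm:size}), and the optimal training set for Gaussian data (Theorem~\ref{thm:gauss}).

\section{Results}

Let $X\in\mathbb R^{m\times n}$ have rank $n<m$, and let $y=Xb+\sigma\epsilon$, where $\sigma>0$ and $\epsilon$ is a standard Gaussian vector. A set $S$ of rows is \emph{admissible} if $X_S$ has rank $n$, and then $\hat b_S$ is the least squares fit on $S$. Write
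\[
p=|S|,\qquad q=m-p,\qquad d=p-n-1,\qquad \kappa=n(n+2).
\]
For $q\ge1$ the integrity metric is
\[
\IM(X,S)=\frac1{\sigma^4}E_\epsilon\left[\left(\frac1q\|X_{S^c}\hat b_S-y_{S^c}\|^2-\sigma^2\right)^2\right],
\]
and it is $+\infty$ if $S$ is not admissible. Put $\IM_X(p)=\min_{|S|=p}\IM(X,S)$. An \emph{optimal size} for $X$ is a minimizer of $\IM_X(p)$ over $p<m$.

Let $U=X(X^\top X)^{-1/2}$, with rows $u_i^\top$. For admissible $S$ define
\[
M=(U_S^\top U_S)^{-1}\succeq I,\qquad B=M-I,\qquad T_k=\trace(B^k),
\]
\[
T=T_1,\qquad t=\trace M=n+T,\qquad F=T^2+2T_2+4T.
\]
The test residuals are centered Gaussians with covariance $\sigma^2(I+U_{S^c}MU_{S^c}^\top)$. The nonzero eigenvalues of $U_{S^c}MU_{S^c}^\top$ are those of $M(I-U_S^\top U_S)=B$. So the sum of the squared residuals has mean $\sigma^2(q+T)$ and variance $2\sigma^4(q+2T+T_2)$, and, as in \cite{Dubbs},
\begin{equation}\label{eq:IM}
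\IM(X,S)=\frac{F}{q^2}+\frac2q .
\end{equation}
Asymptotic statements refer to sequences of parameters. The symbol $\sim$ means that the ratio tends to one, and $\asymp$ that it is bounded above and away from zero.

\subsection{Tools from Random Matrix Theory}

In this subsection $X$ is \emph{Gaussian}, meaning that its rows are i.i.d.\ centered Gaussians with a positive definite covariance, and $S$ is a fixed set with $n+4\le p<m$. The eigenvalues of $B$ are unchanged by an invertible linear map of the covariates, so the covariance can be taken to be $I$.

\begin{proposition}[\cite{Dubbs}]\label{prop:mean}
$E[\IM(X,S)]=f(p)$. Equivalently, with $\mu=E[T]=nq/d$,
\begin{equation}\label{eq:G}
E[F]=G:=q^2f(p)-2q=\frac d{d-2}\left[\mu^2\left(1+\frac2n+\frac2q\right)+4\mu\left(1-\frac1d\right)\right].
\end{equation}
\end{proposition}

\begin{proposition}[{\cite[Section 10.4]{Muirhead}}]\label{prop:density}
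The $a=\min(n,q)$ nonzero eigenvalues of $B$ have density on $(0,\infty)^a$ proportional to
\[
w(z)=\prod_{i=1}^a z_i^{(|n-q|-1)/2}(1+z_i)^{-m/2}\prod_{i<j}|z_i-z_j|.
\]
\end{proposition}

This is the real Jacobi Ensemble in the variables $x_i=1/(1+z_i)$, and $T$ is the Lawley--Hotelling trace. Aomoto's integration by parts \cite{Aomoto}, applied to a tilted density, controls its lower tail.

\begin{theorem}\label{thm:tail}
For $0<\varepsilon<1$,
\[
P\big(T\le(1-\varepsilon)\mu\big)\le e^{-\varepsilon^2H/4},\qquad
H=\frac{nq(d-2)(d+1)}{(n+d)(q+d)}\ge\frac{\min(n,d)\min(q,d)}9 .
\]
\end{theorem}

\begin{proof}
For $\theta>0$ let $\langle\cdot\rangle_\theta$ be the average under the density proportional to $w(z)e^{-\theta T}$. For $k=1,2$,
\[
0=\int\sum_i\frac{\partial}{\partial z_i}\Big(z_i^k(1+z_i)w(z)e^{-\theta T}\Big)dz,
\]
because each differentiated function is absolutely continuous in $z_i$ and vanishes at $0$ and $\infty$. The Vandermonde factor contributes
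\[
\sum_{i<j}\frac{z_i^k(1+z_i)-z_j^k(1+z_j)}{z_i-z_j}=
\begin{cases}\binom a2+(a-1)T,&k=1,\\[2pt] (a-1)(T+T_2)+\frac12(T^2-T_2),&k=2.\end{cases}
\]
Adding the other terms, and using $m=n+q+d+1$, gives
\begin{align}
d\,\langle T\rangle_\theta&=nq-2\theta\langle T+T_2\rangle_\theta,\label{eq:A1}\\
(d-1)\langle T_2\rangle_\theta&=\langle T^2+(n+q+1)T\rangle_\theta-2\theta\langle T_2+T_3\rangle_\theta.\label{eq:A2}
\end{align}
Since $E[T^2]\le G<\infty$ and $\theta(T_2+T_3)e^{-\theta T}\le T+T^2$, dominated convergence as $\theta\downarrow0$ turns \eqref{eq:A2} into
\begin{equation}\label{eq:A3}
(d-1)E[T_2]=E[T^2+(n+q+1)T].
\end{equation}
Eliminating $E[T^2]$ between this and \eqref{eq:G},
\[
E[T+T_2]=\frac{G+(n+q+d-2)\mu}{d+1}=\frac{\mu(n+d)(q+d)}{(d-2)(d+1)}=\frac{d\mu^2}H.
\]
Tilting by $e^{-\theta T}$ lowers the mean of every increasing function of $T$. Hence $\langle T\rangle_\theta\le E[T]$, and comparing \eqref{eq:A2} with \eqref{eq:A3} gives $\langle T_2\rangle_\theta\le E[T_2]$. By \eqref{eq:A1},
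\[
-\frac{\partial}{\partial\theta}\log E[e^{-\theta T}]=\langle T\rangle_\theta\ge\mu-\frac{2\theta\mu^2}H.
\]
So $\log E[e^{-\theta T}]\le-\theta\mu+\theta^2\mu^2/H$. Apply Markov's inequality with $\theta=\varepsilon H/(2\mu)$. The lower bound on $H$ uses only $d\ge3$.
\end{proof}

\subsection{A few inequalities}

Now $X$ is arbitrary. Let $\Phi(M)=t^2+2\trace(M^2)$ and $V_c(M)=\Phi(M)-2ct$. Substituting $M=I+B$ shows that
\begin{equation}\label{eq:FV}
F=V_n(M)+n^2-2n.
\end{equation}
The next lemma is the main step. Its weights $\pi_i$ are those of reverse iterative volume sampling \cite{DW}. Simply averaging the change in $V_c$ against them would leave a fourth moment of the rows, over which there is no control. Instead the change is bounded by a product of two factors that are each quadratic in the row.

\begin{lemma}\label{lem:step}
Let $S$ be admissible with $|S|>n$, and let $0\le c\le n$. Put $s=1/(|S|-n)$ and $L=\Phi(M)-ct$. Some row can be deleted from $S$ to leave an admissible set whose matrix $M'$ satisfies
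\[
V_c(M')-V_c(M)\le 2sL+s^2(3t^2+4Tt).
\]
\end{lemma}

\begin{proof}
The leverages $\ell_i=u_i^\top Mu_i$, $i\in S$, lie in $[0,1]$ and sum to $n$, so $\pi_i=s(1-\ell_i)$ is a probability vector. If $\pi_i>0$, deleting row $i$ leaves an admissible set, and
\[
M'=M+v_iv_i^\top,\qquad v_i=Mu_i/\sqrt{1-\ell_i}.
\]
Sums and minima over rows below are restricted to these $i$. Then
\begin{equation}\label{eq:second}
\sum_i\pi_iv_iv_i^\top\preceq sMU_S^\top U_SM=sM.
\end{equation}
Let $N=(t-c)I+2M$. It is positive definite, and $\trace(NM)=L$. By the Cauchy--Schwarz inequality, the change in $V_c$ is
\[
\Delta_i=2v_i^\top Nv_i+3\|v_i\|^4\le(v_i^\top Nv_i)\,(2+3v_i^\top N^{-1}v_i).
\]
A second use of Cauchy--Schwarz, followed by \eqref{eq:second}, gives
\begin{equation}\label{eq:min}
\min_i\Delta_i\le\Big(\sum_i\pi_i\sqrt{\Delta_i}\Big)^2\le sL\big(2+3s\trace(N^{-1}M)\big).
\end{equation}
Let $\lambda_1\ge\dots\ge\lambda_n\ge1$ be the eigenvalues of $M$, and let $N_j=t-c+2\lambda_j$. Then
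\[
L\trace(N^{-1}M)=\sum_{j,l}\lambda_j\lambda_l\frac{N_j}{N_l}
=t^2+\sum_{j<l}\frac{4\lambda_j\lambda_l(\lambda_j-\lambda_l)^2}{N_jN_l}.
\]
For $j<l$ one has $0\le\lambda_j-\lambda_l\le\lambda_j-1\le T\le t-c$. Therefore $N_j\ge3(\lambda_j-\lambda_l)$ and $N_l\ge\lambda_j$, and the $(j,l)$ term of the last sum is at most $\frac43(\lambda_j-1)\lambda_l$. That sum is thus at most $\frac43Tt$. Substitute this into \eqref{eq:min}.
\end{proof}

For lower bounds it is enough to control $T$. Since $B$ has rank at most $\min(n,q)$,
\begin{equation}\label{eq:phi}
F\ge\varphi(T):=\left(1+\frac2{\min(n,q)}\right)T^2+4T.
\end{equation}

\begin{lemma}\label{lem:phi}
If $d\to\infty$, then $\varphi(\mu)\sim G$. In particular, $T\ge(1-o(1))\mu$ implies $F\ge(1-o(1))G$.
\end{lemma}

\begin{proof}
By \eqref{eq:G}, $G\sim\varphi(\mu)+2\mu^2/\max(n,q)$. Since $\varphi(\mu)\ge4\mu^{3/2}$ and $\sqrt\mu\le\max(n,q)/\sqrt d$, the second term is at most $\varphi(\mu)/(2\sqrt d)$.
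\end{proof}

Call $X$ \emph{balanced} if $\|u_i\|^2=n/m$ for every $i$. Balanced matrices exist for all $m>n$, since the Schur--Horn theorem \cite{Horn} provides a rank-$n$ orthogonal projection with constant diagonal.

\begin{lemma}\label{lem:balanced}
If $X$ is balanced, every admissible $S$ has $T\ge nq/p$ and $T\ge nq/(m-n)$.
\end{lemma}

\begin{proof}
A positive definite $k\times k$ matrix $Q$ satisfies $\trace(Q)\trace(Q^{-1})\ge k^2$. Apply this first to $U_S^\top U_S$, which has trace $pn/m$ and whose inverse has trace $n+T$. Then apply it to $I-U_{S^c}U_{S^c}^\top$, which has trace $q(m-n)/m$ and whose inverse has trace $q+T$.
\end{proof}

Finally, let
\[
g(p)=\frac\kappa{p^2}+\frac2{m-p}-\frac2m,
\]
and let $p_0$ be its minimizer on $(0,m)$, so that $p_0^3=\kappa(m-p_0)^2$.

\begin{lemma}\label{lem:p0}
Let $m\to\infty$ with $n^2=O(m)$, and let $X$ be balanced. Then
\[
\min_pf(p)-\frac2m\;\sim\;\min_p\IM_X(p)-\frac2m\;\sim\;g(p_0),
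\]
and both $p^*$ and every optimal size for $X$ are asymptotic to $p_0$.
\end{lemma}

\begin{proof}
The equation for $p_0$ gives $m-p_0\asymp m$ and $p_0\asymp(\kappa m^2)^{1/3}$. Hence $n=o(p_0)$, $nm=o(p_0^2)$, and $g(p_0)\asymp\kappa/p_0^2\asymp p_0/m^2$. At $p=\lceil p_0\rceil$,
\[
f(p)-\frac2m=g(p)+o\left(\frac\kappa{p^2}\right)+O\left(\frac n{pm}\right)\sim g(p_0).
\]
Theorem~\ref{thm:main}, whose proof below does not use this lemma, gives the same upper bound for $\IM_X(p)-2/m$. For all $p$, both $f(p)-2/m$ and $\IM_X(p)-2/m$ are at least $g(p)$. The first is clear from \eqref{eq:f}, and the second follows from $F\ge(1+2/n)T^2$ and Lemma~\ref{lem:balanced}. So the minimizers satisfy $g(p)\sim g(p_0)$. This forces $p\sim p_0$, since $g$ is convex and $g''(p)\ge6\kappa/p^4$ is at least a constant times $g(p_0)/p_0^2$ for $p\le2p_0$.
\end{proof}

\subsection{Main results}\label{sec:primary}

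Fix the target size $p$, with $n+4\le p<m$. For $p\le k\le m$ define
\[
A_k=\frac{k-n-1}{d},\qquad D_k=\frac{(k-n-1)(k-n-3)}{d(d-2)},
\]
\[
\Psi_k(M)=D_k\Phi(M)-2nA_k\trace M .
\]

\begin{restated}
Let $X\in\mathbb R^{m\times n}$ be any matrix of rank $n$. Start from all $m$ rows. For $k=m,m-1,\dots,p+1$, delete one of the $k$ remaining rows so as to minimize $\Psi_{k-1}$ among admissible sets. The final set $S$ has $p$ rows, is found in $O(m^2n^2)$ arithmetic operations, and satisfies
\[
\IM(X,S)<f(p).
\]
\end{restated}

\begin{proof}
Suppose that $k$ rows remain, and put $j=k-n\ge5$. Then $\Psi_{k-1}=D_{k-1}V_c$, where
\[
c=\frac{nA_{k-1}}{D_{k-1}}=\frac{n(d-2)}{j-4}\in(0,n].
\]
Apply Lemma~\ref{lem:step}, with $s=1/j$. Note that $L=(t-c)t+2\trace(M^2)\ge Tt$, that $t^2<\Phi(M)$, and that $1/j+2/j^2<1/(j-2)$. So some deletion gives
\begin{align*}
V_c(M')&<V_c(M)+\frac{2L}{j-2}+\frac{3\Phi(M)}{(j-2)(j-4)}\\
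&=\frac{(j-1)(j-3)}{(j-2)(j-4)}\,\Phi(M)-2c\,\frac{j-1}{j-2}\,t .
\end{align*}
The two fractions are $D_k/D_{k-1}$ and $A_k/A_{k-1}$. Multiplying by $D_{k-1}$ therefore gives $\Psi_{k-1}(M')<\Psi_k(M)$, and the greedy deletion does at least as well.

Initially $M=I$, and at the end $\Psi_p=V_n$. By \eqref{eq:FV}, the final set has
\[
F<\kappa D_m-2n^2A_m+n^2-2n.
\]
Since $A_m=1+q/d$ and $D_m=(1+q/d)(1+q/(d-2))$, the right side equals
\[
\frac{\kappa q^2+2nq(n+2d-2)}{d(d-2)}=G.
\]
Now \eqref{eq:IM} and \eqref{eq:G} give $\IM(X,S)<f(p)$. Each step evaluates at most $m$ rank-one updates, at a cost of $O(n^2)$ each.
\end{proof}

Every split pays the term $2/q>2/m$ in \eqref{eq:IM}. The next theorem shows that the bound is sharp even after this term is subtracted. Suprema are over $m\times n$ matrices of rank $n$.

\begin{theorem}\label{thm:sharp}
\emph{(i)} If $m-n\to\infty$, then
\[
\sup_X\min_p\IM_X(p)-\frac2m\;\sim\;f(p^*)-\frac2m ,
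\]
and every balanced matrix attains this asymptotically.

\emph{(ii)} If $n+4\le p<m$ and $d^2/\log\binom mp\to\infty$, for example if $(p-n)/\sqrt m\to\infty$, then
\[
\sup_X\IM_X(p)-\frac2q\;\sim\;f(p)-\frac2q .
\]
If $\min(n,d)\min(q,d)/\log\binom mp\to\infty$, a Gaussian matrix attains this asymptotically, in probability.
\end{theorem}

\begin{proof}
The upper bounds are Theorem~\ref{thm:main}. For the lower bounds one may pass to subsequences.

(i) Lemma~\ref{lem:p0} covers $n^2=O(m)$, so let $n^2/m\to\infty$, and put $r=m-n$. For balanced $X$, Lemma~\ref{lem:balanced} gives $\IM_X(p)\ge n^2/r^2$ for all $p$. Next, $(m/n)^2=o(r)$: if $n\ge m/2$ the left side is bounded, and otherwise it is $o(m)$ while $r\ge m/2$. Choose $q$ with $(m/n)^2=o(q)$ and $q=o(r)$. Then
\[
f(p^*)\le f(m-q)\le(1+o(1))\frac{\kappa+2m^2/q}{r^2}\sim\frac{n^2}{r^2}.
\]
Since $2/m=o(n^2/r^2)$, the claim follows.

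(ii) Here $d\to\infty$. By Lemma~\ref{lem:phi}, it suffices to find $X$ for which every admissible set of size $p$ has $T\ge(1-o(1))\mu$. If $\min(n,d)\min(q,d)/\log\binom mp\to\infty$, a Gaussian matrix has this property with probability tending to one, by Theorem~\ref{thm:tail} with $\varepsilon\to0$ slowly and a union bound over the $\binom mp$ sets. This includes the case $d=O(\min(n,q))$. In the remaining case $\min(n,q)=o(d)$, and a balanced matrix has
\[
T\ge\frac{nq}{d+1+\min(n,q)}\sim\mu
\]
by Lemma~\ref{lem:balanced}.
\end{proof}

\begin{remark}
The proof of (ii) shows that \eqref{eq:dHM} is asymptotically sharp in the same range. The analogous bound on $\|X_S^\dagger\|_F/\|X^\dagger\|_F$, where the columns of $X$ need not be orthonormal, was already known to be tight; see \cite[Section 1.4.2]{KO25}.
\end{remark}

The Gaussian value lies above the best split of every matrix. Asymptotically it also lies below the average split. This half is Mourtada's leverage argument \cite{Mourtada}, applied to a finite population.

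\begin{corollary}
Let $d\to\infty$, and let $S$ be uniform among the sets of size $p<m$. Uniformly in $X$,
\[
\min_S\IM(X,S)-\frac2q\;<\;f(p)-\frac2q\;\le\;(1+o(1))\left(E_S[\IM(X,S)]-\frac2q\right).
\]
\end{corollary}

\begin{proof}
Assume that all $S$ are admissible, since otherwise the right side is infinite. Then $T=\sum_{i\notin S}u_i^\top Mu_i=\sum_{i\notin S}\ell_i/(1-\ell_i)$, where $\ell_i$ is now the leverage of row $i$ within $S\cup\{i\}$. Averaged over $S$ and $i$, this leverage is $n/(p+1)$. Jensen's inequality gives $E_S[T]\ge nq/(d+2)$ and then $E_S[F]\ge\varphi(nq/(d+2))\sim G$.
\end{proof}

It is natural to expect that no matrix calls for more training points than $p^*$. This holds up to a threshold, and fails beyond it.

\begin{theorem}\label{thm:size}
Let $\bar p$ be the largest optimal size over all $m\times n$ matrices of rank $n$. Let $m\to\infty$ with $n^2/m\to\nu\in[0,\infty)$.

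\emph{(i)} If $\nu\le8/3$, equivalently $\lim p^*/m\le2/3$, then $\bar p\sim p^*$. In particular, $\bar p\sim(n(n+2))^{1/3}m^{2/3}$ when $n^2=o(m)$.

\emph{(ii)} If $\nu>8/3$, then
\[
\lim\frac{\bar p}m=\frac{4-\nu+\sqrt{\nu^2+24\nu+16}}{16}>\lim\frac{p^*}m .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:p0}, $p^*\sim p_0$, so $p^*/m$ tends to the root $x_0\in[0,1)$ of $x^3=\nu(1-x)^2$. This root increases with $\nu$ and equals $2/3$ at $\nu=8/3$. The same lemma gives $\bar p\ge(1-o(1))p_0$.

\emph{Upper bound.} Take a matrix $X$ with optimal size $p=\bar p$, and let $S$ minimize $\IM(X,S)$ at that size. Then $n=o(p)$. Also $q\asymp m$, because $2/q\le f(p^*)=O(1/m)$. By Theorem~\ref{thm:main} and \eqref{eq:G},
\begin{equation}\label{eq:apriori}
\left(1+\frac2n\right)T^2+4T\le F\le G\sim\frac{\kappa q^2}{p^2}+\frac{4nq}p,
\end{equation}
and hence $T\le(1+o(1))nq/p$.

Delete the row given by Lemma~\ref{lem:step} with $c=n$, and let $F'$ be the new value of $F$. Optimality of $S$ says that $(F'+2q+2)/(q+1)^2\ge(F+2q)/q^2$, so $F'-F\ge2+2F/q$. By \eqref{eq:FV}, $L=F+nT+2n$, and the lemma gives
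\[
2+\frac{2F}q\le\frac{2(F+nT+2n)}{p-n}+\frac{7t^2}{(p-n)^2}.
\]
By \eqref{eq:apriori}, $(F+nT)/p=O(\kappa m^2/p^3)=O(1)$ and $t^2/p^2=O(\kappa m^2/p^4)=o(1)$. Therefore
\begin{equation}\label{eq:local}
1-o(1)\le F\left(\frac1p-\frac1q\right)+\frac{nT}p .
\end{equation}

Suppose that $\nu=0$. The right side of \eqref{eq:local} is at most $O(\kappa m^2/p^3)$, so $p=O(p_0)=o(m)$. By \eqref{eq:apriori} it is then at most $(1+o(1))\kappa m^2/p^3$, and so $p\le(1+o(1))p_0$.

Suppose that $\nu>0$, so that $n\to\infty$. Pass to a subsequence on which $p/m\to x\in(0,1)$ and $\sqrt F/n\to\eta$. By \eqref{eq:apriori}, $0\le\eta\le(1-x)/x$. Since $T\le\sqrt F$, \eqref{eq:local} gives
\[
1\le\nu R(x,\eta),\qquad R(x,\eta)=\frac\eta x+\frac{(1-2x)\eta^2}{x(1-x)}.
\]
The derivative $\partial R/\partial\eta$ is linear in $\eta$, is positive at $0$, and equals $(2-3x)/x^2$ at $\eta=(1-x)/x$. So $R$ is largest at this endpoint if $x\le2/3$, and at the interior point $\eta=(1-x)/(4x-2)$ otherwise. Its maximum is
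\[
h(x)=\begin{cases}(1-x)^2/x^3,&x\le2/3,\\[2pt] (1-x)/\big(4x(2x-1)\big),&x\ge2/3.\end{cases}
\]
This function is continuous and strictly decreasing, with $h(2/3)=3/8$. Hence $x\le\bar x$, where $\nu h(\bar x)=1$. If $\nu\le8/3$ then $\bar x=x_0$, which proves (i). If $\nu>8/3$, then $\bar x$ is the number displayed in (ii). It exceeds $x_0$ because $h(x)>(1-x)^2/x^3$ for $2/3<x<1$.

\emph{Lower bound in} (ii). Let $\bar\eta=(1-\bar x)/(4\bar x-2)$ and $\rho=\bar x(1+\bar\eta)\in(\bar x,1)$. Let $X$ consist of $k=\lfloor\rho m/n\rfloor$ copies of each of the $n$ coordinate vectors, with all other rows zero. If $S$ contains $p_j$ copies of the $j$th vector, then $M$ is diagonal with entries $k/p_j$. So $T\ge n(nk/p-1)_+$, and with $x=p/m$,
\[
m\,\IM_X(p)\ge\frac{n^2}m\left(\frac{(nk/m-x)_+}{x(1-x)}\right)^2+\frac2{1-x}.
\]
The right side converges, locally uniformly on $(0,1)$, to
\[
\Gamma(x)=\nu\left(\frac{(\rho-x)_+}{x(1-x)}\right)^2+\frac2{1-x}.
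\]
Taking every $p_j=\lfloor\bar xm/n\rfloor$ gives $m\,\IM(X,S)\to\Gamma(\bar x)$. So the optimal fractions $p/m$ stay away from $0$ and $1$, and their limit points satisfy $\Gamma(x)\le\Gamma(\bar x)$.

In the variable $\omega=1/(1-x)$,
\[
\Gamma=\nu\left(\frac{\rho\omega}{\omega-1}-(1-\rho)\omega\right)_+^2+2\omega,
\]
which is convex, and strictly convex where $x<\rho$. In that region
\[
\Gamma'(x)=\frac{2\big(1-\nu R(x,\rho/x-1)\big)}{(1-x)^2},
\]
and this vanishes at $\bar x$. Thus $\bar x$ is the only minimizer of $\Gamma$, and the optimal fractions for $X$ converge to it.
\end{proof}

In Dubbs's own model, a low-dimensional Gaussian matrix has some unusually long rows. Training on these changes the $m^{2/3}$ law.

\begin{theorem}\label{thm:gauss}
Let $X$ be Gaussian, with $m\to\infty$ and $n=m^{o(1)}$. Let $\tau>1$ solve $n(\tau-1-\log\tau)=\frac23\log m$. Every optimal size $\hat p$ for $X$ satisfies $\hat p\sim\tau^{-2/3}p^*$ in probability. In particular, $\hat p\sim p^*$ if and only if $n/\log m\to\infty$, and for fixed $n$,
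\[
\hat p\sim n\left(\frac{9(n+2)}4\right)^{1/3}\left(\frac m{\log m}\right)^{2/3}.
\]
\end{theorem}

\begin{proof}
Take the covariance to be $I$. Let $\psi(u)=u-1-\log u$ and $p_1=(\kappa m^2/\tau^2)^{1/3}$. Then $n\tau=m^{o(1)}$, $p_1=m^{2/3+o(1)}$, and $p_1\sim\tau^{-2/3}p^*$ by Lemma~\ref{lem:p0}. Fix a small $\varepsilon>0$. The statements about $X$ below hold with probability tending to one. The first is $\|X^\top X/m-I\|\le\varepsilon$, since the expected squared Frobenius norm of this matrix is $n(n+1)/m$.

Let $u=\max(1,(1-\varepsilon)\tau)$. Convexity of $\psi$ gives $\psi(u)\le(1-\varepsilon)\psi(\tau)$. By Stirling's formula, the $\chi_n^2$ density on $[nu,nu+1]$ is at least a constant times $(nu)^{-1}e^{-n\psi(u)/2}$. Hence $P(\chi_n^2\ge nu)\ge m^{-(1-\varepsilon)/3-o(1)}$, and the $\lceil p_1\rceil$ longest rows all have squared length at least $nu$. Let $S$ consist of these rows. Their directions $e_i$ are independent and uniform, so
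\[
E\Big\|\frac n{|S|}\sum_{i\in S}e_ie_i^\top-I\Big\|_F^2\le\frac{n^2}{p_1}\to0 .
\]
Thus $X_S^\top X_S\succeq(1-\varepsilon)^2p_1\tau I$, and every eigenvalue of $B$ is at most $(1+O(\varepsilon))m/(p_1\tau)$. As $\kappa/(p_1\tau)^2=p_1/m^2$, equation \eqref{eq:IM} gives
\begin{equation}\label{eq:gaussupper}
\min_p\IM_X(p)-\frac2m\le(3+O(\varepsilon))\frac{p_1}{m^2}.
\end{equation}
Since $2/q-2/m\ge2p/m^2$, it follows that $\hat p\le2p_1$.

Now let $u=(1+\varepsilon)\tau$, so that $\psi(u)\ge(1+\varepsilon)\psi(\tau)$, and let $\theta=(1-1/u)/2\ge\varepsilon/4$. Then
\[
E[(\chi_n^2-nu)_+]\le\theta^{-1}E[e^{\theta(\chi_n^2-nu)}]=\theta^{-1}e^{-n\psi(u)/2}\le\frac4\varepsilon m^{-(1+\varepsilon)/3}.
\]
By Markov's inequality, the rows $x_i$ satisfy $\sum_i(\|x_i\|^2-nu)_+\le\varepsilon p_1$. So every set of size $p\le2p_1$ has $\trace(X_S^\top X_S)\le n\tau(p+3\varepsilon p_1)$. If the set is admissible, then
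\[
T\ge\frac{(1-\varepsilon)mn^2}{\trace(X_S^\top X_S)}-n\ge\frac{(1-2\varepsilon)mn}{\tau(p+3\varepsilon p_1)}.
\]
Combine this with $F\ge(1+2/n)T^2$ and \eqref{eq:gaussupper}. The ratio $z=\hat p/p_1$ satisfies
\[
\frac{(1-2\varepsilon)^2}{(z+3\varepsilon)^2}+2z\le3+O(\varepsilon).
\]
The function $z^{-2}+2z$ has its minimum value $3$ only at $z=1$, and $\varepsilon$ is arbitrary, so $z\to1$ in probability. Finally, $\tau\to1$ exactly when $n/\log m\to\infty$, and $\tau\sim2\log m/(3n)$ for fixed $n$.
\end{proof}

\subsection{Numerical illustration}

The numbers here are evaluations of the formulas above, not simulations. One of the data sets in \cite{Dubbs} has $(m,n)=(299,12)$, and $f(161)<0.0248$. Every full-rank matrix of this shape therefore has a split whose test error is within $0.158\sigma^2$ of $\sigma^2$ in root mean square. For a balanced matrix, Lemma~\ref{lem:balanced} gives
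\[
\IM_X(p)\ge\frac\kappa{p^2}+\frac{4n}{pq}+\frac2q>0.0230
\]
for all $p$. So even at this size the constant $0.158$ cannot be lowered to $0.151$.

Table~\ref{tab:size} illustrates Theorem~\ref{thm:size}. As $\nu\to\infty$, the Gaussian formula holds out a fraction asymptotic to $\nu^{-1/2}$, while the smallest optimal test fraction is asymptotic to $4/\nu$.

\begin{table}[h]
\centering
\caption{\label{tab:size}Limiting training fractions when $n^2/m\to\nu$.}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\nu$&$1/2$&$8/3$&$6$&$9.6$&$28.8$\\\hline
$\lim p^*/m$&0.500&0.667&0.740&0.778&0.853\\\hline
$\lim\bar p/m$&0.500&0.667&0.750&0.800&0.900\\\hline
\end{tabular}
\end{table}

\section{Discussion}

A modeler who chooses the test set can use \eqref{eq:f} as a guarantee without any assumption on the distribution of the covariates, and no asymptotically better guarantee depends on $(m,n)$ alone. The linear model and the Gaussian noise are still assumed. The guarantee also concerns the noise variance: a chosen test set is not a random sample, so its error should not be read as the prediction error on new covariates.

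Two questions remain open. The potential $\Psi_k$ depends on $p$, and it is not known whether one ordering of the rows beats $f(p)$ for all $p$ at once. It is also not known whether Theorem~\ref{thm:main} holds when the square in the integrity metric is replaced by a higher even power.

\end{document}
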